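\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\poly}{\mathrm{poly}}

\title{Log-Star Differentially Private PAC Learning\\ for Concept Classes with Linear Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a differentially private PAC learner with sample complexity $\tilde O(\log^*|\C|)$ for every finite concept class $\C$ whose growth function and dual growth function are linear. This nearly matches the $\Omega(\log^*|\C|)$ lower bound for thresholds. The family contains all finite classes of VC dimension 1 and the neighborhood classes of graphs of bounded twin-width or merge-width, and the best bound previously known for it in terms of $|\C|$ was $O(\log|\C|)$. When only the growth function is linear, we give a proper learner with sample complexity $\tilde O(\log\log|\C|)$.
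\end{abstract}

\section{Introduction}
A private learner, as defined by Kasiviswanathan et al.~\cite{KLNRS}, has to find an accurate hypothesis in the PAC model~\cite{Valiant} while revealing little about any one training example.

\begin{definition}[Differential Privacy~\cite{DMNS}]
A randomized algorithm $M$ is $(\varepsilon,\delta)$-differentially private if
$$\Pr[M(S)\in E]\le e^{\varepsilon}\Pr[M(S')\in E]+\delta$$
for every event $E$, whenever $S'$ is obtained from $S$ by replacing one entry.
\end{definition}

Without privacy, the sample complexity of a class $\C$ is determined by its VC dimension. With privacy, $O(\log|\C|)$ examples suffice~\cite{KLNRS}, and so does a number nearly linear in the Littlestone dimension $d$~\cite{MY}. Every class needs $\Omega(\log^*d)$ examples~\cite{ALMM}.

For VC dimension 1, the lower bound is close to the truth. Nissim et al.~\cite{NTY} learn these classes with $\tilde O(\log^*|\X|)$ examples, where $\X$ is the domain. Yan~\cite{Yan} improves this to $\tilde O(\log^*d)$ and conjectures a log-star dependence for all classes (see also~\cite{NST}). Stemmer and Tsfadia~\cite{ST} refute the conjecture. They construct classes of VC dimension 2 that need $\Omega(d\log d)$ examples, and others that need $\Omega(\log\log\log|\C|)$.

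What, then, is responsible for the log-star bound? A class of VC dimension 1 has an exact tree structure~\cite{BenDavid}, on which Yan's learner is built. The structure is fragile, and adding one concept can destroy it. There is also a robust difference between dimensions 1 and 2. In dimension 1, the class labels any $m$ points in $O(m)$ ways, and any $m$ concepts cut the domain into $O(m)$ parts. We call this \emph{linear growth}. In dimension 2, the number of labelings can be quadratic.

\begin{mdframed}
Is linear growth alone enough for private learning with a log-star number of examples?
\end{mdframed}

We show that it is.

\subsection{Our Result}
Let $\pi$ and $\pi^*$ be the growth function and the dual growth function of $\C$ (Definition~\ref{def:growth}).

\begin{theorem}[Improper Learning]\label{thm:main}
Let $\C$ be a finite class with $\pi(m)\le Km$ and $\pi^*(m)\le Km$ for all $m\ge1$. Then $\C$ has an $(\varepsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample size
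$$
\frac{\log^*|\C|}{\alpha\varepsilon}\cdot\poly\left(K,\ \log\frac{\log^*|\C|}{\alpha\beta\varepsilon\delta}\right).
$$
\end{theorem}

Thresholds satisfy the assumption with $K=2$, so the factor $\log^*|\C|$ is necessary~\cite{ALMM}. Without the assumption on $\pi^*$, we still improve exponentially on $O(\log|\C|)$, and the learner is proper.

\begin{theorem}[Proper Learning]\label{thm:proper}
Let $\C$ be a finite class with $\pi(m)\le Km$ for all $m\ge1$. Then $\C$ has a proper $(\varepsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample size
$$
O\left(\frac r\alpha\left(\log K\log\frac1\alpha+\log\frac r\beta\right)\right),
\qquad\text{where } r=\frac1\varepsilon\log\frac{K\log|\C|}{\alpha\beta\varepsilon\delta}.
$$
\end{theorem}

In both theorems $K$ may depend on $\C$, so they also apply to slightly superlinear growth. We make no claim about running time. Two questions are left open. We do not show that $\log^*|\C|$ can be replaced by $\log^*d$ in Theorem~\ref{thm:main}, as it can for VC dimension 1. We also do not determine the dependence on $|\C|$ for arbitrary classes of bounded VC dimension.

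\subsection{Other Related Works}
\paragraph{Classes with Linear Growth} Every class of VC dimension 1 satisfies the assumption of Theorem~\ref{thm:main} with $K=4$. Indeed, $\pi(m)\le m+1$, and for a fixed $f\in\C$ the sets $\{c:c(x)\ne f(x)\}$ are pairwise nested or disjoint~\cite{BenDavid}. Unlike VC dimension 1, linear growth is preserved by unions of classes on disjoint domains and by adding boundedly many concepts. In graph theory it is called linear neighborhood complexity. It holds for the neighborhoods in graphs of bounded expansion~\cite{RSS}, bounded twin-width~\cite{BKRTW} and bounded merge-width~\cite{BG}. The last two families include graphs whose Littlestone dimension is $\Theta(\log|\C|)$.

\paragraph{Characterizations of Private Learning} Dharangutte and Sanyal~\cite{DS} and Yu et al.~\cite{YDL} characterize the private sample complexity by stability and expansion properties of realizable samples. Yu et al.\ also obtain tight bounds for VC dimension 1. Our results give a sufficient condition for log-star complexity that only requires counting labelings.

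\subsection{Overview of Technique}
\subsubsection{Improper Learning}
We keep the two steps of Yan's learner, whose pattern goes back to Beimel et al.~\cite{BNS}: privately choose a depth in a tree, and then privately choose a node at that depth. Our class comes with no tree, so we build two random ones with $O(\log|\C|)$ levels. The first partitions the concepts into \emph{cells}, and each cell has a representative. The second partitions the points into \emph{blocks} according to the labels that the representatives give them. The pair resembles a contraction sequence for twin-width, but it only has probabilistic guarantees. A fixed point argument makes these guarantees hold for each concept and each point.

Follow the representatives of the target concept from coarse levels to fine ones. Their error ends at zero, and it gets there in one of two ways.

\paragraph{Case 1: the error jumps.} Representatives at consecutive levels differ, essentially, on a bounded number of blocks. So one block is heavy and is correlated with the labels. We can privately find a block that is close to it.

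\paragraph{Case 2: the error decreases slowly.} Then the representatives label a small sample in many different ways. Linear growth implies that this can happen only in boundedly many branches of the tree, and only boundedly many times on each branch. So a small sample yields a short list of levels, one of which has an accurate representative.

Either case gives a weak learner, which we boost.

\subsubsection{Example}
For thresholds on a line, think of cells and blocks as intervals that shrink geometrically with the level. If most points lie at about the same distance from the target, the error drops at the level of that distance, and we are in Case 1. If the distances are spread over many scales, each level corrects only a few points, and we are in Case 2.

\subsubsection{Proper Learning}
The method of Chazelle and Welzl~\cite{CW} orders the concepts so that each point changes its label $O(K^2\log^2|\C|)$ times. The concepts consistent with a sample then form few intervals. We round the ends of these intervals at all dyadic scales. This gives each sample a short list, and one accurate concept belongs to half of the lists.

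\section{Notations}
Throughout, $\C\subseteq\{0,1\}^{\X}$ is finite, $K\ge2$ is an integer, and $\alpha,\beta,\varepsilon,\delta\in(0,1/2]$. Logarithms in asymptotic bounds are at least 1. We identify two points if no concept distinguishes them, so $\X$ is finite. The \emph{trace} of a concept on a set of points is its restriction to that set. We write $g\triangle h=\{x:g(x)\ne h(x)\}$.

For a target $c$ and a distribution $\D$, let $\err(g)=\D(g\triangle c)$. For $h:\X\to[-1,1]$, let
$$\cor(h)=\E_{x\sim\D}[h(x)(2c(x)-1)].$$
Thus $\cor(2g-1)=1-2\,\err(g)$. For $A\subseteq\X$ we write $\cor(A)=\cor(1_A)$.

\section{Preliminary}
\subsection{Learning theory}
\begin{definition}[PAC Learning~\cite{Valiant}]
An algorithm $(\alpha,\beta)$-PAC learns $\C$ if, for every $c\in\C$ and every $\D$, given independent points from $\D$ labeled by $c$, it outputs $h$ with $\err(h)\le\alpha$ with probability at least $1-\beta$. It is proper if it always outputs a member of $\C$.
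\end{definition}

\begin{definition}[Growth Functions]\label{def:growth}
$\pi(m)$ is the largest number of traces of $\C$ on at most $m$ points. $\pi^*(m)$ is the largest size of $\{(c_1(x),\dots,c_m(x)):x\in\X\}$ over $c_1,\dots,c_m\in\C$.
\end{definition}

If $\pi(m)\le Km$, a positive VC dimension $v$ satisfies $2^v\le Kv$. Hence $v\le K$ and $v=O(\log K)$.

\begin{theorem}[\cite{BEHW}]\label{thm:vc}
With probability $1-\beta$ over $O\big(\frac1\alpha(v\log\frac1\alpha+\log\frac1\beta)\big)$ labeled examples, every concept consistent with them has error at most $\alpha$.
\end{theorem}

\begin{lemma}[\cite{Haussler}]\label{lem:haussler}
Let $c$ be a random member of a class of VC dimension $v$. For any points $x_1,\dots,x_m$,
$$\sum_{j=1}^m\E\big[\mathrm{Var}\big(c(x_j)\mid c(x_l),\ l\ne j\big)\big]\le v .$$
\end{lemma}

\begin{lemma}\label{lem:fixed}
Let $\Omega_1,\dots,\Omega_n$ be finite nonempty sets, and let $P$ be the set of tuples $p=(p_1,\dots,p_n)$ of distributions on them. For each $k$ and $a\in\Omega_k$, let $u_k(a;\cdot)$ be a continuous real function on $P$. Then some $p\in P$ satisfies $\max_a u_k(a;p)=\E_{a\sim p_k}u_k(a;p)$ for every $k$.
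\end{lemma}
\begin{proof}
Map $p$ to the set of all $p'$ such that each $p'_k$ is supported on the maximizers of $u_k(\cdot\,;p)$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point~\cite{Kakutani}.
\end{proof}

\subsection{Differential privacy}
We use post-processing, the Laplace mechanism~\cite{DMNS}, the exponential mechanism~\cite{MT}, and the following standard fact.

\begin{fact}\label{fact:parallel}
Split a dataset into disjoint parts, fixed in advance. Run a sequence of mechanisms, each of which reads its own part and the earlier outputs. If each is $(\varepsilon,\delta)$-differentially private for every value of the earlier outputs, then so is the whole sequence.
\end{fact}

\begin{theorem}[Interior Point~\cite{CLNSS}]\label{thm:ip}
For some $k_0=O\big(\frac{\log^*L}{\varepsilon}\log^2\frac{\log^*L}{\delta}\big)$, there is an $(\varepsilon,\delta)$-differentially private algorithm that takes $k_0$ elements of $\{0,\dots,L\}$ and, with probability at least $9/10$, outputs an element between their minimum and their maximum.
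\end{theorem}

\begin{corollary}[\textsf{FindLevel}]\label{cor:level}
For $q\in(0,1]$, there is an $(\varepsilon,\delta)$-differentially private algorithm that takes $O(k_0/q)$ independent samples from a distribution on $\{0,\dots,L\}$. For every interval $J$ of mass at least $q$, its output lies in $J$ with probability at least $q/20$.
\end{corollary}
\begin{proof}
Sort $\lceil8/q\rceil k_0$ samples and cut them into consecutive slices of size $k_0$. Apply Theorem~\ref{thm:ip} to a uniformly chosen slice, in random order. Replacing a sample changes each slice, as a multiset, by at most one replacement. This gives privacy. By Chebyshev's inequality, at least $2k_0$ samples lie in $J$ with probability at least $1/2$. In that case one of the at most $9/q$ slices lies in $J$.
\end{proof}

The next lemma is a variant of the choosing mechanism~\cite{BNS}.

\begin{lemma}\label{lem:select}
Suppose each of $r$ records determines a list of at most $w$ candidates. Let $f$ be a nonnegative integer score on the candidates that vanishes outside these lists and changes by at most 1 when a record is replaced. Let $k\ge\frac4\varepsilon\ln\frac{16rw}{\delta}$. There is an $(\varepsilon,\delta)$-differentially private algorithm with the following guarantees whenever some $z$ has $f(z)\ge k$.
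\begin{enumerate}
\item With probability at least $1-\delta$, the output has score at least $k/2$.
\item If at most $Q$ candidates have score at least $k/2$, the output is $z$ with probability at least $1/(Q+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give each $y$ with $f(y)\ge1$ the weight $e^{\varepsilon\min\{f(y),k\}/2}$, give a symbol $\bot$ the weight $e^{\varepsilon k/4}$, and sample in proportion to the weights.

Let $S,S'$ be neighboring inputs. The candidates that have positive score on one input and zero score on the other have total weight at most $2rw\le\frac\delta8e^{\varepsilon k/4}$ on the former. All other weights change by a factor of at most $e^{\varepsilon/2}$. So for every event $E$,
$$\Pr\nolimits_S[E]\le\frac{e^{\varepsilon}}{1-\delta/8}\Pr\nolimits_{S'}[E]+\frac\delta8\le e^\varepsilon\Pr\nolimits_{S'}[E]+\delta .$$
The candidate $z$ has the largest possible weight $e^{\varepsilon k/2}$. The symbol $\bot$ and the candidates with score below $k/2$ have total weight at most $2rwe^{\varepsilon k/4}\le\frac\delta8e^{\varepsilon k/2}$. Both guarantees follow.
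\end{proof}

\begin{corollary}[\textsf{FindItem}]\label{cor:item}
For $q\in(0,1]$, there is an $(\varepsilon,\delta)$-differentially private algorithm that takes $O\big(\frac1{q\varepsilon}\log\frac1{q\varepsilon\delta}\big)$ independent samples from a distribution and outputs each item of mass at least $q$ with probability at least $q/22$.
\end{corollary}
\begin{proof}
Use Lemma~\ref{lem:select} with $w=1$ and $r=\lceil4k/q\rceil$, where $f$ counts occurrences. An item of mass at least $q$ occurs at least $k$ times with probability at least $1/2$, and we can take $Q=2r/k\le10/q$.
\end{proof}

\section{Structure of Classes with Linear Growth}
In this section and the next, $\pi(m)\le Km$ and $\pi^*(m)\le Km$. We fix the parameters
\begin{gather*}
B=5K^2,\qquad t=512K,\qquad s=\lceil16t\ln(8t^2)\rceil,\qquad \rho=\frac1{8t},\\
\kappa=\frac{\rho}{3200t},\qquad \eta=\frac\kappa4,\qquad W=\frac{256K^3B}{\eta^2},\qquad \gamma=\frac{\kappa}{4W}.
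\end{gather*}
All of them, and their inverses, are at most $\poly(K)$. Let $L$ be the least positive integer with $B^L\ge|\X|$. Since $|\X|\le K|\C|$, we have $L=O(\log|\C|)$.

\subsection{Tree Structure}
\begin{mdframed}
\textbf{Algorithm 1:} \textsf{MakeHierarchy}

\noindent\textbf{Inputs:} distributions $\mu_0,\dots,\mu_{L-1}$ on $\X$ and $\nu_0,\dots,\nu_{L-1}$ on $\C$. Let $\bar\nu_i$ be the average of $\nu_i$ and the uniform distribution on $\C$.
\begin{enumerate}
\item Set $U_{-1}=R_{-1}=\emptyset$. For $i=0,\dots,L-1$:
\begin{enumerate}
\item Call two points twins if no concept in $R_{i-1}$ distinguishes them. Form $U_i$ from $U_{i-1}$ by adding the first point of each class of twins, in a fixed order, and $B^i$ independent samples from $\mu_i$.
\item Partition $\C$ by the traces on $U_i$. The parts are the \emph{cells} of level $i$.
\item For each cell, draw a \emph{representative} from $\bar\nu_i$ conditioned on that cell. Form $R_i$ by adding these representatives to $R_{i-1}$.
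\end{enumerate}
\item Set $U_L=\X$ and $R_L=\C$. Each concept forms a cell of level $L$ and represents it.
\end{enumerate}
\end{mdframed}

The cells form a forest, in which the parent of a cell is the cell of the previous level that contains it. Let $g_i(c)$ be the representative of the level-$i$ cell of $c$.

We run the algorithm twice, independently, on the same inputs, and mark the second run with primes. The \emph{blocks} of level $i$ are the classes of points that no concept in $R_i\cup R_i'$ distinguishes. Each level of blocks refines the previous one. Let $A_i(x)$ be the level-$i$ block of $x$.

\begin{lemma}\label{lem:size}
For $0\le i\le L$, we have $|U_i|\le2B^i$ and $|R_i|\le4KB^i$, and there are at most $8K^2B^i$ blocks of level $i$.
\end{lemma}
\begin{proof}
We have $|U_0|\le2$ and $|U_L|\le B^L$. If the first bound holds up to level $i$, then $|R_i|\le\sum_{j\le i}K|U_j|\le4KB^i$. So there are at most $4K^2B^i$ classes of twins, and for $i+1<L$ we get $|U_{i+1}|\le(2+4K^2)B^i+B^{i+1}\le2B^{i+1}$. The number of blocks is at most $K|R_i\cup R'_i|$.
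\end{proof}

For $i<L$, let $\tau_i=\eta/(16K^2B^{i+1})$. A block $A$ of level $i+1$ is \emph{large} if $\mu_i(A)\ge\tau_i$.

\begin{lemma}\label{lem:measures}
The inputs of Algorithm 1 can be chosen so that the following hold for all $i<L$.
\begin{enumerate}
\item For every $c\in\C$, both $\E\,\mu_i(g_i(c)\triangle c)$ and $\E\,\mu_i(g_{i+1}(c)\triangle c)$ are at most $8K/B^i$.
\item For every $x\in\X$, the block $A_{i+1}(x)$ is large with probability at least $1-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi(z)=\min\{1,\max\{0,2-z\}\}$. For $i<L$ define
$$u_i(c)=\sum_{j\in\{i-1,i\},\ j\ge0}B^j\,\E\,\mu_j(g_i(c)\triangle c),\qquad
w_i(x)=\E\,\phi\left(\frac{\mu_i(A_{i+1}(x))}{\tau_i}\right).$$
These are continuous in the inputs, since there are finitely many outcomes and each $\bar\nu_i$ has full support. By Lemma~\ref{lem:fixed}, there are inputs for which $\max u_i=\E_{\nu_i}u_i$ and $\max w_i=\E_{\mu_i}w_i$ for all $i$. We bound these two averages.

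Draw $c\sim\bar\nu_i$ independently of the hierarchy. Given $U_i$ and the trace of $c$ on it, $c$ and $g_i(c)$ are independent and identically distributed. So the probability that they differ at $x$ is twice the conditional variance of $c(x)$. For $j\le i$, the set $U_i$ contains $B^j$ independent samples from $\mu_j$. Conditioning only on their labels does not decrease the expected variance. Lemma~\ref{lem:haussler} and the symmetry between these samples and a fresh $x\sim\mu_j$ give
$$\E\,\mu_j(g_i(c)\triangle c)\le\frac{2v}{B^j+1}\le\frac{2K}{B^j}.$$
Thus $\E_{\nu_i}u_i\le2\,\E_{\bar\nu_i}u_i\le8K$. Together with $g_L(c)=c$, this proves the first statement.

In every outcome, the level-$(i+1)$ blocks of $\mu_i$-mass below $2\tau_i$ have total $\mu_i$-mass at most $8K^2B^{i+1}\cdot2\tau_i=\eta$. So $\E_{\mu_i}w_i\le\eta$, which proves the second statement.
\end{proof}

We fix such inputs from now on. They depend only on $\C$.

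\subsection{Short Lists of Cells and Levels}
Fix one hierarchy and a tuple $Y$ of $s$ points. The statements of this subsection are deterministic.

\begin{definition}[Rich Cell]
A cell is rich if its concepts have at least $2K$ traces on $Y$.
\end{definition}

\begin{lemma}\label{lem:rich}
Any family of pairwise disjoint rich cells has at most $s$ members.
\end{lemma}
\begin{proof}
Order $\X$ so that every $U_i$ is a prefix, and consider the binary decision tree that queries the points in this order. Any $M$ pairwise disjoint cells are $M$ incomparable nodes of this tree. The paths to them branch at $M-1$ nodes, and the points queried there distinguish any two concepts from different cells. On these points together with $Y$, we get at least $2KM$ traces. So $2KM\le K(s+M)$.
\end{proof}

\begin{definition}[Split Interval]
Consider a path of cells that starts at level 0, with representatives $h_0,h_1,\dots$. An interval $I$ of its levels is split if there is $y\in Y$ such that, for both $b=0$ and $b=1$, the concepts $\{h_i:i\in I,\ h_i(y)=b\}$ have at least $2K$ traces on $Y$.
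\end{definition}

\begin{lemma}\label{lem:split}
A path has at most $s$ pairwise disjoint split intervals.
\end{lemma}
\begin{proof}
Let $I_1<\dots<I_M$ be split, with witnesses $y_1,\dots,y_M$. Fix $m<M$ and let $r=\max I_m$. By construction, $U_{r+1}$ contains a point $z_m$ that no concept in $R_r$ distinguishes from $y_m$. All representatives $h_i$ with $i>r$ lie in one cell of level $r+1$, so they have a common value $b_m$ at $z_m$.

Choose $2K$ representatives from $I_m$ that have value $1-b_m$ at $y_m$ and distinct traces on $Y$. They belong to $R_r$, so they also have value $1-b_m$ at $z_m$. Thus $z_m$ distinguishes them from all representatives in later intervals. From $I_M$ choose any $2K$ representatives with distinct traces on $Y$. The chosen concepts have $2KM$ distinct traces on $Y\cup\{z_1,\dots,z_{M-1}\}$, and again $2KM\le K(s+M)$.
\end{proof}

We now define a set of levels $\Lambda(Y)$. For each rich cell with no rich child, scan the path from level 0 to that cell. Close the current interval as soon as it is split, put its last level in $\Lambda(Y)$, and start a new interval at the next level.

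\begin{lemma}\label{lem:list}
We have $|\Lambda(Y)|\le s^2$. If $Z$ is a rich cell of level $b$ and $[a,b]$ is split on the path to $Z$, then $\Lambda(Y)$ meets $[a,b]$.
\end{lemma}
\begin{proof}
The parent of a rich cell is rich. So the rich cells with no rich child are pairwise disjoint, and Lemmas~\ref{lem:rich} and~\ref{lem:split} give the size bound. One of the scanned paths passes through $Z$. If that scan closed no interval at a level in $[a,b]$, its current interval at level $b$ would contain $[a,b]$. That interval would be split and would be closed, a contradiction.
\end{proof}

\subsection{The Error Along a Path}
\begin{lemma}\label{lem:cases}
For every target $c$ and distribution $\D$, at least one of the following holds.
\begin{enumerate}
\item[(a)] With probability at least $1/4$, we have $\err(g_0(c))\le1/3$.
\item[(b)] With probability at least $\gamma$, some block $A$ has $|\cor(A)|\ge\gamma$.
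\item[(c)] There is a nonrandom interval $J$ of levels with $\E\,\err(g_\theta(c))\le1/4$ for all $\theta\in J$, and a hierarchy is \emph{good} with probability at least $0.99$. Here good means that, with probability at least $1/2$ over $Y\sim\D^s$, the set $\Lambda(Y)$ meets $J$ and the cells of $c$ at all levels in $J$ are rich.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $E_i=\err(g_i(c))$, $E_i'=\err(g_i'(c))$ and $e_i=\E E_i$. If $e_0\le1/4$, Markov's inequality gives (a). So assume $e_0>1/4$.

\medskip\noindent\emph{Case 1: $\E|E_i-E'_{i+1}|\ge\kappa$ for some $i<L$.}
The set $\Delta=g_i(c)\triangle g'_{i+1}(c)$ is a union of blocks of level $i+1$. On each of these blocks, one of the two concepts is constantly 0 and the other is constantly 1. Summing over these blocks gives
$$|E_i-E'_{i+1}|\le\sum_{A\subseteq\Delta}|\cor(A)| .$$
By Lemma~\ref{lem:measures}, $\E\,\mu_i(\Delta)\le16K/B^i$. So, except with probability $\eta$, the set $\Delta$ contains at most $16K/(\eta B^i\tau_i)=W$ large blocks. By the same lemma, the blocks of level $i+1$ that are not large have expected total $\D$-mass at most $\eta$. Therefore
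$$\kappa\le W\cdot\E\max_A|\cor(A)|+2\eta .$$
So the maximum has expectation at least $2\gamma$. It is at most 1, and (b) follows.

\medskip\noindent\emph{Case 2: $\E|E_i-E'_{i+1}|<\kappa$ for all $i<L$.}
The two runs are independent, so Jensen's inequality gives $|e_i-e_{i+1}|<\kappa$ and $\E|E_i-e_{i+1}|<\kappa$. Hence $\E|E_i-e_i|<2\kappa$.

For $j=1,\dots,2t$, let $\rho_j=1/4-j\rho$, and let $i_j$ be the last level with $e_{i_j}>\rho_j$. Since $e_0>1/4$ and $e_L=0$, this level exists and is below $L$. We have $\rho_j<e_{i_j}\le\rho_j+\kappa$, so $i_1<\dots<i_{2t}$. Put $J=[i_1,i_t]$. Every $\theta\ge i_1$ has $e_\theta\le\rho_1+\kappa\le1/4$.

By Markov's inequality, $|E_{i_j}-e_{i_j}|\le\rho/8$ holds for all $j$, except with probability $2t\cdot16\kappa/\rho=0.01$. We show that the hierarchy is then good. Write $f_j=g_{i_j}(c)$. The error of $f_j$ is within $\rho/4$ of $\rho_j$, so
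\begin{equation}\label{eq:far}
\D(f_j\triangle f_l)\ge|j-l|\rho/2 .
\end{equation}
Let $a(y)$ be the fraction of $f_1,\dots,f_t$ that label $y$ with 1. Averaging~\eqref{eq:far} over $j,l\le t$ gives
$$\E_{y\sim\D}[2a(y)(1-a(y))]\ge\frac\rho2\cdot\frac{t^2-1}{3t}\ge\frac1{64}.$$
Since $a(1-a)\le1/4$, we have $a(y)(1-a(y))\ge1/256$ with probability at least $1/64$. At such a point $y$, each label is given by at least $t/256=2K$ of $f_1,\dots,f_t$.

Now draw $Y\sim\D^s$. Except with probability $(63/64)^s+2t^2e^{-s\rho/2}\le1/2$, it contains such a point and $f_1,\dots,f_{2t}$ have distinct traces on it. Then $J$ is split on the path of $c$. The cells of $c$ at the levels in $J$ contain $f_{t+1},\dots,f_{2t}$, so they are rich. By Lemma~\ref{lem:list}, $\Lambda(Y)$ meets $J$. This proves (c).
\end{proof}

\section{Improper Learner}
\subsection{A Weak Learner}
The next algorithm guesses which case of Lemma~\ref{lem:cases} holds. It does not read the labels.

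\begin{mdframed}
\textbf{Algorithm 2:} \textsf{Guess}

\noindent Build the two hierarchies, and run one of the following modes, chosen uniformly. Every record below is computed from its own fresh points.
\begin{enumerate}
\item[(a)] Output $2g-1$ for a uniformly random $g\in R_0$.
\item[(b)] Turn each pair $(x,x')$ into the last level at which $x$ and $x'$ share a block, or 0 if there is none. Run \textsf{FindLevel} with $q=\gamma^2/2$ to get $\theta$. Then turn each point $x$ into $A_\theta(x)$, and run \textsf{FindItem} with $q=\gamma/2$ to get a block $A'$. Output $1_{A'}$ or $-1_{A'}$, with equal probability.
\item[(c)] Turn each $s$-tuple $Y$ into a uniform element of $\Lambda(Y)$ in the first hierarchy, or 0 if this set is empty. Run \textsf{FindLevel} with $q=1/(2s^2)$ to get $\theta$. Then turn each $s$-tuple into the representative of a uniform rich cell of level $\theta$ in the second hierarchy, or a fixed concept if there is none. Run \textsf{FindItem} with $q=1/(2s)$ to get $g$. Output $2g-1$.
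\end{enumerate}
If \textsf{FindItem} returns $\bot$, output the zero function.
\end{mdframed}

\begin{lemma}\label{lem:guess}
\textsf{Guess} is $(\varepsilon,\delta)$-differentially private and uses $\poly(K)\cdot(k_0+\frac1\varepsilon\log\frac1{\varepsilon\delta})$ points. For every $c$ and $\D$, its output $h$ has $\cor(h)\ge\gamma/2$ with probability at least $p=1/\poly(K)$.
\end{lemma}
\begin{proof}
The hierarchies do not depend on the data, and each point affects one record of one mechanism. So privacy follows from Fact~\ref{fact:parallel}. The sample size follows from Corollaries~\ref{cor:level} and~\ref{cor:item}. With probability at least $1/3$, the mode matches a valid case of Lemma~\ref{lem:cases}. We condition on this.

In mode (a), we have $|R_0|\le2K$, so $\cor(h)\ge1/3$ with probability at least $1/(8K)$.

In mode (b), with probability at least $\gamma$ there is a block $A$ with $|\cor(A)|\ge\gamma$, and thus $\D(A)\ge\gamma$. Fix such a block, and let $\ell$ be its level. The levels $\theta\ge\ell$ at which $A$ contains a block of mass at least $\D(A)-\gamma/2$ form an interval $[\ell,r]$.

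We claim that the record of a random pair lies in $[\ell,r]$ with probability at least $\gamma^2/2$. If $r=L$, it does so whenever both points are in $A$. If $r<L$, it does so whenever $x\in A$ and $x'\in A\setminus A_{r+1}(x)$, and the last set has mass more than $\gamma/2$. This proves the claim.

So $\theta\in[\ell,r]$ with probability at least $\gamma^2/40$. Then some level-$\theta$ block $A'\subseteq A$ has $\D(A\setminus A')\le\gamma/2$. It satisfies $\D(A')\ge|\cor(A')|\ge\gamma/2$, so \textsf{FindItem} returns it with probability at least $\gamma/44$. The sign is right with probability $1/2$.

In mode (c), the first hierarchy is good with probability at least $0.99$. Each record then lies in $J$ with probability at least $1/(2s^2)$, so $\theta\in J$ with probability at least $1/(40s^2)$. Fix such a $\theta$. The second hierarchy is independent of it. With probability at least $0.99-3/4$, that hierarchy is good and $\err(g'_\theta(c))\le1/3$. By Lemma~\ref{lem:rich}, each record then equals $g'_\theta(c)$ with probability at least $1/(2s)$. So \textsf{FindItem} returns it with probability at least $1/(44s)$, and then $\cor(h)\ge1/3$.
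\end{proof}

\begin{corollary}[\textsf{WeakLearner}]\label{cor:weak}
Let $\gamma_1=\gamma/4$ and $\beta'\in(0,1/2]$. There is an $(\varepsilon,\delta)$-differentially private algorithm with sample size
$$n_1=\poly(K)\cdot\left(k_0+\frac1\varepsilon\log\frac1{\varepsilon\delta}\right)\log\frac1{\beta'}$$
that, for every $c$ and $\D$, outputs $h:\X\to[-1,1]$ with $\cor(h)\ge\gamma_1$ with probability at least $1-\beta'$.
\end{corollary}
\begin{proof}
Run \textsf{Guess} $r=\lceil p^{-1}\ln(2/\beta')\rceil$ times on disjoint samples, with independent randomness. With probability $1-\beta'/2$, one output has correlation at least $\gamma/2$. Choose among the outputs by the exponential mechanism, using their empirical correlations on $O(\log(r/\beta')/(\gamma^2\varepsilon))$ fresh examples. By Hoeffding's inequality and the guarantee of that mechanism, this loses at most $\gamma/4$ with probability $1-\beta'/2$. Fact~\ref{fact:parallel} gives privacy.
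\end{proof}

\subsection{Boosting}
We boost by filtering, with the truncated exponential weights of MadaBoost~\cite{DW}. Bun et al.~\cite{BCS} also use smooth boosting for private learning. Write $y(x)=2c(x)-1$, and let
$$j_0=\lceil\log_2(1/\alpha)\rceil,\qquad T=\lceil8(1+2j_0)/\gamma_1^2\rceil+j_0+1,\qquad \beta'=\beta/(3T).$$

\begin{mdframed}
\textbf{Algorithm 3:} \textsf{LinearGrowthLearner}

\noindent Start with $F=0$ and $\lambda=2^{-j_0}$. Run at most $T$ rounds, with fresh examples in every step. The weight of an example is $\omega(x)=\min\{1,\lambda e^{-y(x)F(x)}\}$.
\begin{enumerate}
\item Estimate $\E\omega$ by the Laplace mechanism on $O(\log(1/\beta')/(\alpha\varepsilon))$ examples.
\item If the estimate is below $3\alpha/4$: stop if $\lambda=1$, and double $\lambda$ otherwise.
\item If the estimate is at least $3\alpha/4$: take $n_1$ groups of $\lceil\frac2\alpha\ln\frac{n_1}{\beta'}\rceil$ examples, and accept each example with probability equal to its weight. Keep the first accepted example of each group, or a fixed example if there is none. Run \textsf{WeakLearner} on the kept examples to get $h$, and add $\gamma_1h/2$ to $F$.
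\end{enumerate}
Output the hypothesis $1[F>0]$.
\end{mdframed}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each example affects one input of one private mechanism, so Fact~\ref{fact:parallel} gives privacy. The number of examples is $O(\frac{Tn_1}{\alpha}\log\frac{n_1}{\beta'})$. This is within the stated bound, since $L=O(\log|\C|)$.

By the Chernoff bound, the Laplace tail bound and Corollary~\ref{cor:weak}, with probability $1-3T\beta'=1-\beta$ the following hold in all rounds. If Step 2 is run, then $\E\omega\le\alpha$. If Step 3 is run, then $\E\omega\ge\alpha/2$, every group accepts an example, and $\E[\omega yh]\ge\gamma_1\E\omega$. For the last statement, note that accepted examples are independent draws from $\D$ reweighted by $\omega$.

Let $\psi(z)=e^z$ for $z\le0$ and $\psi(z)=1+z$ for $z>0$. Then $\psi'(z)=\min\{1,e^z\}$, and
$$\psi(z+u)\le\psi(z)+\psi'(z)(u+u^2)\qquad\text{for }|u|\le1 .$$
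Consider the nonnegative potential $\Phi=\E\,\psi(\ln\lambda-yF)$. It starts at a value of at most $\alpha$. Each of the at most $j_0$ doublings raises it by at most $2\,\E\omega\le2\alpha$. Each run of Step 3 lowers it by at least $(\gamma_1^2/2-\gamma_1^2/4)\,\E\omega\ge\alpha\gamma_1^2/8$. So Step 3 is run at most $8(1+2j_0)/\gamma_1^2$ times, and the algorithm stops in Step 2 within $T$ rounds. At that time $\lambda=1$, and every misclassified point has weight 1. So the error is at most $\E\omega\le\alpha$.
\end{proof}

\section{Proper Learner}
In this section we assume only $\pi(m)\le Km$. Let $N=|\C|$.

\subsection{Construction of the Proper Learner}
The next lemma is the spanning path argument of Chazelle and Welzl~\cite{CW}. We include it to record the dependence on $K$.

\begin{lemma}\label{lem:order}
The concepts can be ordered as $c_1,\dots,c_N$ so that, for every $x$, the sequence $c_1(x),\dots,c_N(x)$ changes value $O(K^2\log^2N)$ times.
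\end{lemma}
\begin{proof}
For any distribution $\mu$ and any $\ell\ge2$ concepts, two of them disagree on a set of $\mu$-mass at most $8K\ln\ell/\ell$. This is trivial if $\ell\le2K$. Otherwise let $m=\lfloor(\ell-1)/K\rfloor\ge\ell/(4K)$. If there were no such pair, $m$ samples from $\mu$ would distinguish all $\ell>Km$ concepts with positive probability.

Give every point weight 1. Repeatedly join such a pair of remaining concepts by an edge, where $\mu$ is proportional to the weights. Double the weights of the points on which the pair disagrees, and remove one of its two concepts. This builds a spanning tree, and the final total weight is at most $|\X|e^{8K\ln^2N}$. So each point distinguishes the ends of at most $\log_2|\X|+12K\ln^2N$ edges.

The dual VC dimension is less than $2^{v+1}\le2K^2$~\cite{Assouad}. By Sauer's lemma, $\log|\X|=O(K^2\log N)$. Listing the tree in depth-first order at most doubles the count for each point.
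\end{proof}

\begin{mdframed}
\textbf{Algorithm 4:} \textsf{ProperLearner}
\begin{enumerate}
\item Order $\C$ by Lemma~\ref{lem:order}. Split the dataset into $2k$ groups of $n_0$ examples.
\item For group $i$, let $V_i\subseteq\{1,\dots,N\}$ be the set of indices of the concepts consistent with it. Write $V_i$ as a union of maximal intervals.
\item For each right endpoint $b$ of these intervals and each $0\le j\le\log_2N$, round $b$ down and up to a multiple of $2^j$. The results that lie in $\{1,\dots,N\}$ form the list of group $i$.
\item Let $f(z)$ be the minimum of the number of lists that contain $z$ and the number of sets $V_i$ that contain $z$.
\item Choose $z$ by Lemma~\ref{lem:select}, with $\delta'=\min\{\delta,\beta/2\}$ in place of $\delta$. Output $c_z$, or $c_1$ if the result is $\bot$.
\end{enumerate}
\end{mdframed}

Here $n_0$ is the sample size of Theorem~\ref{thm:vc} for failure probability $\beta/(4k)$. By Lemma~\ref{lem:order}, every list has size at most $w=O(n_0K^2\log^3N)$, on any input. So the condition $k\ge\frac4\varepsilon\ln\frac{32kw}{\delta'}$ of Lemma~\ref{lem:select} holds for some integer
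$$k=O\left(\frac1\varepsilon\log\frac{K\log N}{\alpha\beta\varepsilon\delta}\right).$$

\subsection{Analysis}
\subsubsection{Privacy}
Replacing an example changes one group, and hence changes every score by at most 1. The score vanishes outside the lists. By Lemma~\ref{lem:select}, Algorithm 4 is $(\varepsilon,\delta)$-differentially private.

\subsubsection{Accuracy}
\begin{lemma}\label{lem:common}
If the dataset is labeled by a concept in $\C$, then some $z$ has $f(z)\ge k$.
\end{lemma}
\begin{proof}
Let $c_a$ be the target, and let $b_i$ be the right endpoint of the maximal interval of $V_i$ that contains $a$. Let $b$ be the $k$-th smallest of the $b_i$. Take the largest $j$ such that $[a,b]$ contains a multiple $z$ of $2^j$. This multiple is unique, since one of any two consecutive multiples is divisible by $2^{j+1}$.

At least $k$ groups have $b_i\ge b$, and for them $z\in V_i$. At least $k$ groups have $b_i\in[a,b]$. For them, by uniqueness, $z$ is one of the two roundings of $b_i$ to a multiple of $2^j$, so $z$ is on their lists.
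\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
By Lemmas~\ref{lem:common} and~\ref{lem:select}, with probability $1-\beta/2$ the chosen index has positive score. The output is then consistent with some group. By Theorem~\ref{thm:vc} and a union bound, with probability $1-\beta/2$ every concept that is consistent with some group has error at most $\alpha$. The sample size is $2kn_0$, as claimed.
\end{proof}

\end{document}
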